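\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Hs}{\mathcal{H}}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Proposition}[Th]{Proposition}
\newtheorem{Lemma}[Th]{Lemma}

\title{A Sharp Eigengap Threshold for Sample-Split Linear Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss of a linear autoencoder has no spurious local minima, and this remains true when the decoder is eliminated by variable projection. Zangrando, Venturini, Rinaldi and Tudisco recently proposed a bilevel variant in which the decoder is fitted on one split of the data and the encoder is trained on another. We determine how much disagreement between the splits the classical result tolerates. Let $\kappa$ be the relative condition number of the two sample covariances, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the one used for the encoder, and let $d$ be the latent dimension. If $\lambda_{d+1}/\lambda_d<\kappa(2-\kappa)$, the reduced objective has exactly one second-order stationary point up to a change of latent basis. This threshold is sharp in all dimensions. Training is NP-hard beyond a second explicit threshold, which differs from the first by $O((\kappa-1)^3)$. Without any gap, every second-order stationary point is within the sharp factor $1/(\kappa(2-\kappa))$ of principal component analysis in squared operator norm when $\kappa<2$, whereas local minimizers can be arbitrarily poor when $\kappa\ge2$.
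\end{abstract}

\section{Introduction}\label{sec:introduction}

Variable projection removes from a least-squares model the variables that enter it linearly \cite{GP}. In its classical form, these variables minimize the same loss that is then used to train the remaining ones, so the elimination does not change the optimal value. The linear autoencoder is a basic example. Its reduced problem is principal component analysis (PCA), and all its local minimizers are global \cite{BH}.

Zangrando, Venturini, Rinaldi and Tudisco \cite{ZVRT} extend variable projection to bilevel problems whose two levels use different least-squares operators. Their first application is an autoencoder whose linear decoder is fitted on a data matrix $X_L$, while the encoder is trained on a second data matrix $X_U$. For a linear encoder, the problem is
\begin{equation}\label{eq:bilevel}
\begin{cases}
\displaystyle\min_{E\in\R^{d\times n},\ \operatorname{rank}E=d}\ \widehat f_U(E):=\|\widehat W(E)EX_U-X_U\|^2,\\[0.8em]
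\displaystyle\widehat W(E)=\underset{W\in\R^{n\times d}}{\arg\min}\ \|WEX_L-X_L\|^2 .
\end{cases}
\end{equation}

The analysis in \cite{ZVRT} concerns convergence to stationarity and does not address the quality of the points reached. When $X_U=X_L$, problem \eqref{eq:bilevel} is PCA. We ask: \emph{how different can the two splits be before the problem acquires spurious local minimizers, and before it becomes intractable?}

We answer in terms of two quantities. The first is the relative eigengap $1-\lambda_{d+1}/\lambda_d$ of $X_UX_U^\top$. The second is the \emph{mismatch} $\kappa$, the ratio of the extreme eigenvalues of $(X_LX_L^\top)^{-1}X_UX_U^\top$. Both transitions turn out to occur when the relative eigengap is about $(\kappa-1)^2$.

\subsection{Contributions}
\begin{itemize}
\item We prove that if the relative eigengap exceeds $(\kappa-1)^2$, then the global minimizer of \eqref{eq:bilevel} is its only second-order stationary point, up to a change of latent basis (Theorem~\ref{th:main}). The condition involves neither the dimensions nor the other eigenvalues, and the covariances need not commute.

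\item Without any eigengap, and for $\kappa<2$, we prove that the residual at every second-order stationary point has squared operator norm at most $\lambda_{d+1}/(\kappa(2-\kappa))$. The corresponding value for PCA is $\lambda_{d+1}$.

\item We show that both constants are optimal in all dimensions. For $\kappa\ge2$, no eigengap excludes spurious local minimizers and no approximation factor holds (Proposition~\ref{prop:sharp}).

\item We prove that \eqref{eq:bilevel} is NP-hard for every $\kappa>1$, even if the relative eigengap is promised to be at least any fixed number below an explicit value $(\kappa-1)^2-(\kappa-1)^3+O((\kappa-1)^4)$ (Theorem~\ref{th:hard}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:setting} reduces \eqref{eq:bilevel} to a quadratic problem over orthogonal projectors and derives its optimality conditions. Section~\ref{sec:analysis} proves the positive results, and Section~\ref{sec:sharp} gives the two constructions that show their limits.

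\section{Related Work}\label{sec:related}

Baldi and Hornik \cite{BH} classified the critical points of the linear autoencoder, and Kunin et al.\ \cite{KBGS} treated its regularized versions. Dus \cite{Dus} studies the landscape of the classical variable-projection functional on the Grassmannian. These works use one loss for both blocks of variables. Theorem~\ref{th:main} extends the absence of spurious minimizers in \cite{BH} from $\kappa=1$ to the largest possible region of mismatches and eigenvalue ratios. It is similar in spirit to the sharp restricted-isometry thresholds for low-rank matrix recovery \cite{ZSL}.

\paragraph{Bilevel representation learning}
The statistical effect of a train-validation split in linear meta-learning is analyzed in \cite{Bai,SGH}. The closest optimization result is that of Xiao and Chen \cite{XC}. They observe that a nested objective can lose the benign properties of its two levels, and they prove global convergence of a penalty method for a two-layer linear network trained on two splits. Their hidden layer is at least as wide as the input, which excludes the bottleneck in \eqref{eq:bilevel}. We are not aware of an earlier landscape or complexity result for \eqref{eq:bilevel}.

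\paragraph{Quadratic optimization over projectors}
General quadratic programs on the Grassmannian are NP-hard \cite{LLY}. Structured families need their own reductions, as in Shu's result on the unbalanced Procrustes problem \cite{Shu}. Tang, Khoo, Lai and Lim \cite{TKLL} show that a semidefinite relaxation over rank-$r$ projectors is exact when the eigengap of the linear term exceeds $1+\sqrt{2r}$ times the norm of the Hessian, and that the order $\sqrt r$ is unavoidable for general quadratics. Applied directly to our objective, their criterion can require a gap of order $\sqrt{n-d}\,(\kappa-1)\lambda_1$. Our condition for excluding spurious minimizers is a gap larger than $(\kappa-1)^2\lambda_d$. Ayral et al.\ \cite{ACFLN} study the related function $\tr(BP)-\frac12\tr(APAP)$. They convexify it using the identity $P^2=P$, and certify global optimality through a gap in the gradient at the relaxed solution. We use the same convexification idea in our hardness proof.

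\paragraph{Tools}
Our estimates rely on the matrix Kantorovich inequality \cite{MO} and on the argument behind the Temple--Kato eigenvalue bounds \cite{Kato}. Encoding a combinatorial problem in a second-order perturbation term is an idea from Hamiltonian complexity; see, e.g., \cite{SV}.

\section{Problem setting}\label{sec:setting}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_\op$ for the operator norm, and $\mathcal P(Z)$ for the orthogonal projector onto the range of $Z$. Let $1\le d<n$ and $r:=n-d$. We assume that $\Sigma_U:=X_UX_U^\top$ and $\Sigma_L:=X_LX_L^\top$ are positive definite, and we denote the eigenvalues of $\Sigma_U$ by $\lambda_1\ge\dots\ge\lambda_n$. Given an upper bound $\kappa>1$ on the mismatch, we set
\[
\varepsilon:=\kappa-1,\qquad \delta:=\frac{\kappa-1}{\kappa+1},\qquad \rho:=\kappa(2-\kappa)=1-\varepsilon^2 .
\]
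A point is \emph{second-order stationary} if the gradient vanishes there and the Hessian is positive semidefinite.

\subsection{Collapsed problem formulation}
The lower-level solution is $\widehat W(E)=\Sigma_LE^\top(E\Sigma_LE^\top)^{-1}$. Define
\[
A:=\Sigma_L,\qquad B:=\Sigma_L^{-1/2}\Sigma_U\Sigma_L^{-1/2},\qquad P:=I-\mathcal P(\Sigma_L^{1/2}E^\top).
\]
Then $I-\widehat WE=A^{1/2}PA^{-1/2}$, so the residual $R:=X_U-\widehat WEX_U$ satisfies $RR^\top=A^{1/2}PBPA^{1/2}$. Problem \eqref{eq:bilevel} becomes
\begin{equation}\label{eq:reduced}
\min_{P\in\mathrm{Gr}(r,n)} f(P):=\tr(APBP),
\end{equation}
where $\mathrm{Gr}(r,n)$ is the manifold of orthogonal projectors of rank $r$. Every pair of positive definite matrices $A,B$ arises in this way. The mismatch is the condition number of $B$, and $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $\Lambda:=B^{1/2}AB^{1/2}$.

The map $E\mapsto P$ is a surjective submersion whose fibers are the orbits of changes of latent basis. Hence local minimizers and second-order stationary points of $\widehat f_U$ correspond to those of $f$. The same holds for a deep encoder $\diag(s)E_l\cdots E_1$ of rank $d$ with fixed gates $s$, since varying $E_1$ alone moves the product in every direction. This is the architecture of \cite{ZVRT} with the identity as activation.

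\subsection{Optimality conditions}
Choose an orthonormal basis in which
\[
P=\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad
A=\begin{pmatrix}A_1&A_{12}\\A_{21}&A_2\end{pmatrix},\qquad
B=\begin{pmatrix}B_1&B_{12}\\B_{21}&B_2\end{pmatrix}.
\]
The projector onto the graph of $Z\in\R^{d\times r}$ is
$P+\left(\begin{smallmatrix}-Z^\top Z&Z^\top\\ Z&ZZ^\top\end{smallmatrix}\right)+O(\|Z\|^3)$.
The value of $f$ there is $f(P)+2\langle Z,B_{21}A_1+A_{21}B_1\rangle+\Hs(Z)+O(\|Z\|^3)$, where
\begin{equation}\label{eq:hessian}
\Hs(Z):=\tr(Z^\top A_2ZB_1)+\tr(Z^\top B_2ZA_1)-2\tr(Z^\top ZB_1A_1)+2\tr\bigl(A_{12}Z(B_{12}Z+Z^\top B_{21})\bigr).
\end{equation}
Thus $P$ is second-order stationary if and only if $\Hs\ge0$ and
\begin{equation}\label{eq:first}
A_{12}=-B_1^{-1}A_1B_{12}.
\end{equation}

\section{Theoretical analysis}\label{sec:analysis}

In this section $1<\kappa<2$. Fix a second-order stationary point $P$, and define
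\[
G:=B_1^{1/2}A_1B_1^{1/2},\qquad D:=B_1^{-1/2}B_{12}B_2^{-1/2},\qquad \Gamma:=(I-DD^\top)^{-1}.
\]
The eigenvalues of $G$ are the nonzero eigenvalues of $RR^\top$. Multiplying $A$ and $B$ by positive constants multiplies $f$, $\Hs$, $G$ and $\Lambda$ by a common factor, so we may normalize
\begin{equation}\label{eq:normalization}
(1-\delta)I\preceq B\preceq(1+\delta)I,\qquad \|R\|_\op^2=\|G\|_\op=1 .
\end{equation}

Let $J_i:=B_i-I$. We have $(1-\delta^2)B^{-1}\preceq 2I-B$, and the leading block of $B^{-1}$ is $B_1^{-1/2}\Gamma B_1^{-1/2}$. Therefore $(1-\delta^2)\Gamma\preceq I-J_1^2$. Together with the same argument for the second block, this gives
\begin{equation}\label{eq:blocks}
\|D\|_\op\le\delta,\qquad J_1^2\preceq(\delta^2I-DD^\top)\Gamma,\qquad J_2^2\preceq(\delta^2I-D^\top D)(I-D^\top D)^{-1}.
\end{equation}
By \eqref{eq:first}, we also have
\begin{equation}\label{eq:FN}
F:=-B_1^{1/2}A_{12}B_2^{1/2}=B_1^{-1}GDB_2,\qquad N:=F-GD=B_1^{-1}(GDJ_2-J_1GD).
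\end{equation}

Let $e$ be a unit vector with $Ge=e$. Write $(1+\delta)B_1^{-1}=I+\varepsilon T$, so that $0\preceq T\preceq I$, and set
\[
p:=e^\top Te,\qquad \eta:=\varepsilon^2p(1-p),\qquad \nu:=\varepsilon^2\|(T-pI)e\|^2,\qquad k:=(e^\top\Gamma e-1)^{1/2}.
\]
Since
\[
\Gamma-I\preceq\frac{\delta^2I-J_1^2}{1-\delta^2}=\varepsilon^2T(I-T)(I+\varepsilon T)^{-2}\preceq\varepsilon^2T(I-T),
\]
these quantities satisfy
\begin{equation}\label{eq:budget}
k^2+\nu\le\eta\le\varepsilon^2/4 .
\end{equation}
Finally, let $y:=B^{-1/2}(B_1^{1/2}e,0)\in\R^n$ and $\Theta(b):=y^\top(\Lambda-\rho bI)(\Lambda-bI)y$, and put
\begin{equation}\label{eq:t}
t:=\frac{1-\delta^2}{\rho}-1=\delta^2\,\frac{\kappa(\kappa+2)}{\rho}=\delta^2\,\frac{3+\varepsilon}{1-\varepsilon}=\delta^2\,\frac{3-\delta}{1-3\delta}.
\end{equation}
The main theorem rests on three estimates, which are proved after it:
\begin{align}
&\lambda_{d+1}\ge\rho(1+\eta),\label{eq:est1}\\
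&\Theta(1+\eta)\le0\quad\text{and}\quad\Theta(1+t)\le0,\label{eq:est2}\\
&\Hs(Z)\ge\kappa^{-1}(\lambda_d-1-t)\|Z\|^2\quad\text{for all $Z$, provided that }\lambda_d\ge1+t.\label{eq:est3}
\end{align}

\begin{Th}\label{th:main}
Assume that the mismatch is at most $\kappa\in(1,2)$, and let $\rho=\kappa(2-\kappa)$.
\begin{itemize}
\item[(i)] Every second-order stationary point of \eqref{eq:reduced} satisfies $\|R\|_\op^2\le\lambda_{d+1}/\rho$.
\item[(ii)] If $\lambda_{d+1}<\rho\lambda_d$, then \eqref{eq:reduced} has exactly one second-order stationary point, namely its global minimizer. At this point,
\[
\Hs(Z)\ge\frac1\kappa\Bigl(\lambda_d-\frac{\lambda_{d+1}}{\rho}\Bigr)\|Z\|^2\quad\text{for all }Z,
\qquad \|R\|_\op^2\le\frac{\lambda_{d+1}}{1-\delta^2}.
\]
\end{itemize}
\end{Th}

\begin{proof}
Part (i) follows from \eqref{eq:normalization} and \eqref{eq:est1}. We prove (ii) in two steps.

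\textbf{Step 1.} Every second-order stationary point satisfies the two bounds.

Let $b$ lie in the nonempty interval $(\lambda_{d+1}/\rho,\lambda_d)$. Then $[\rho b,b]$ contains no eigenvalue of $\Lambda$, so $\Theta(b)>0$. By \eqref{eq:est1}, $b>1+\eta$. As $\Theta$ is a convex quadratic, \eqref{eq:est2} forces $b>1+t$. Hence
\[
\lambda_d>\lambda_{d+1}/\rho\ge1+t .
\]
The Hessian bound now follows from \eqref{eq:est3}, and the residual bound from $\rho(1+t)=1-\delta^2$.

\textbf{Step 2.} There is only one such point.

Replace $\Sigma_L$ by $(1-\tau)\Sigma_U+\tau\Sigma_L$, with $\tau\in[0,1]$. The $\lambda_j$ do not change and the mismatch stays at most $\kappa$, so Step 1 applies for every $\tau$. The pairs $(\tau,P)$ with $P$ second-order stationary form a compact set, and the Hessian is positive definite at each of them. For a given $\tau_0$ there are therefore finitely many such $P$. By the implicit function theorem, each has a neighborhood that contains exactly one critical point for $\tau$ near $\tau_0$, and the Hessian there is still positive definite. By compactness, no second-order stationary point lies outside these neighborhoods for $\tau$ near $\tau_0$. The number of second-order stationary points is thus locally constant in $\tau$, and hence constant.

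At $\tau=0$ we have $A=\Sigma_U$ and $B=I$. The optimality conditions then read $A_{12}=0$ and $\lambda_{\min}(A_2)\ge\lambda_{\max}(A_1)$. Since $\lambda_d>\lambda_{d+1}$, they have exactly one solution. Finally, a global minimizer exists and is second-order stationary.
\end{proof}

For example, suppose that each split consists of $M>4n$ independent samples from one nondegenerate centered Gaussian law. The singular values of an $n\times M$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt M$ with probability at least $1-2e^{-n/2}$ \cite[Theorem II.13]{DS}. The mismatch is invariant under whitening, so with probability at least $1-4e^{-n/2}$ it is at most $\bigl((\sqrt M+2\sqrt n)/(\sqrt M-2\sqrt n)\bigr)^4$. For large $M/n$, a relative eigengap of order $n/M$ is then sufficient, whatever the population covariance.

It remains to prove the three estimates. Only the first uses the condition $\Hs\ge0$. The idea is to select a subspace of dimension $d+1$ on which the last term of \eqref{eq:hessian} can be absorbed.

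\begin{Lemma}\label{lem:one}
The eigenvalue bound \eqref{eq:est1} holds.
\end{Lemma}

\begin{proof}
Let $u:=B_1^{-1/2}e$ and $z:=B_1u$, so that $u^\top z=1$ and $A_1z=u$. From $ee^\top\preceq G\preceq I$ we get $uu^\top\preceq A_1\preceq B_1^{-1}$. Define $m,a,\bar a,\theta,\bar\theta$ by
\[
m=\|u\|^2,\qquad a=u^\top A_1u=m^2(1+\theta),\qquad \bar a=u^\top B_1^{-1}u=m^2(1+\bar\theta).
\]
Then $0\le\theta\le\bar\theta=\nu/(1+\varepsilon p)^2$. By \eqref{eq:budget} and $(1+\varepsilon p)^2\ge4\kappa p(1-p)$, we have $\bar\theta\le\eta$ and $\bar\theta\le\varepsilon^2/(4\kappa)<1/8$. Consequently,
\begin{equation}\label{eq:theta}
\frac{4\bar\theta^2}{1-3\bar\theta}\le\frac{\varepsilon^2\eta}{\kappa-3\varepsilon^2/4}\le\varepsilon^2\eta .
\end{equation}

For $s\in\R$ and $v\in\R^d$, put
\[
w:=B_{12}v,\qquad \omega:=u^\top w,\qquad c:=smz+mw+\omega u,\qquad x:=(c,v).
\]
These vectors $x$ form a subspace of dimension $d+1$. By \eqref{eq:hessian},
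\[
\Hs(vu^\top)=v^\top A_2v+a\,v^\top B_2v-2m\|v\|^2+2(mw+\omega u)^\top A_{12}v,
\]
and \eqref{eq:first} gives $z^\top A_{12}v=-u^\top A_1w$. Hence
\begin{equation}\label{eq:split}
x^\top Ax=\Hs(vu^\top)+x^\top(2mI-aB)x+\mathcal R,
\end{equation}
where
\[
\mathcal R:=c^\top A_1c-2sm\,u^\top A_1w+a\,(c^\top B_1c+2c^\top w)-2m\|c\|^2 .
\]
The first term in \eqref{eq:split} is nonnegative. For the second, consider the concave function
\[
b\mapsto 2mb-\bar ab^2=1-\|(bB_1^{-1}-I)e\|^2 .
\]
Its values at $1+\delta$ and $1-\delta$ are, respectively,
\[
1-\varepsilon^2\|Te\|^2\ge1-\varepsilon^2p,\qquad 1-\kappa^{-2}\varepsilon^2\|(I-T)e\|^2\ge1-\varepsilon^2(1-p).
\]
Both are at least $\rho+\eta$. Since $a\le\bar a$, we obtain $2mI-aB\succeq(\rho+\eta)B^{-1}$.

To bound $\mathcal R$, let $\tilde c:=c-su$ and $\sigma:=s+2\omega$, so that $u^\top c=m\sigma$ and $u^\top\tilde c=2m\omega$. Substituting $mw=c-smz-\omega u$ gives
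\begin{align*}
c^\top A_1c-2sm\,u^\top A_1w&=\tilde c^\top A_1\tilde c+s^2(2m^2-a)+2as\omega,\\
c^\top B_1c+2c^\top w&=\tilde c^\top B_1\tilde c-s^2+2\|c\|^2/m-2\omega\sigma .
\end{align*}
Therefore
\[
\mathcal R=\tilde c^\top(A_1+aB_1)\tilde c-4a\omega^2+2(a-m^2)\bigl(\|c\|^2/m-s^2\bigr).
\]
We have $\tilde c^\top A_1\tilde c\ge4m^2\omega^2$ because $A_1\succeq uu^\top$. The Cauchy--Schwarz inequality gives $\tilde c^\top B_1\tilde c\ge4m^2\omega^2/\bar a$ and $\|c\|^2/m\ge\sigma^2$. As $\sigma^2-s^2=4\sigma\omega-4\omega^2$, it follows that
\[
\frac{\mathcal R}{4m^2}\ge\Bigl(\frac{1+\theta}{1+\bar\theta}-3\theta\Bigr)\omega^2+2\theta\sigma\omega
\ge(1-3\bar\theta)\omega^2-2\bar\theta|\sigma\omega|\ge-\frac{\bar\theta^2\sigma^2}{1-3\bar\theta}.
\]
Moreover, $m^2\sigma^2=(u^\top c)^2\le x^\top B^{-1}x$, since $u^\top B_1u=1$. By \eqref{eq:theta}, $\mathcal R\ge-\varepsilon^2\eta\,x^\top B^{-1}x$.

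Thus $x^\top Ax\ge\rho(1+\eta)\,x^\top B^{-1}x$ on a subspace of dimension $d+1$. The claim follows from the Courant--Fischer theorem applied to $\Lambda$.
\end{proof}

The second estimate expresses that $y$ is close to being an eigenvector of $\Lambda$.

\begin{Lemma}\label{lem:two}
The sign conditions \eqref{eq:est2} hold.
\end{Lemma}

\begin{proof}
We have $A(B_1^{1/2}e,0)=(B_1^{-1/2}e,-B_2^{-1/2}F^\top e)$ and $F^\top e=D^\top e+N^\top e$. Hence
\[
\|y\|^2=1+k^2,\qquad y^\top\Lambda y=1,\qquad \|\Lambda y\|^2=1-\|D^\top e\|^2+\|N^\top e\|^2 .
\]
Put $\mathcal E:=\|(\Lambda-I)y\|^2=k^2-\|D^\top e\|^2+\|N^\top e\|^2$. For $x\in\R$,
\begin{equation}\label{eq:Theta}
\Theta(1+x)=\mathcal E+(x-s)k^2-sx(1+k^2),\qquad\text{where } s:=\varepsilon^2-\rho x .
\end{equation}
Define
\[
\sigma_0:=e^\top(\delta^2I-DD^\top)\Gamma e=\delta^2(1+k^2)-k^2,\qquad
\sigma_1:=e^\top DD^\top(\delta^2I-DD^\top)\Gamma e .
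\]
Since $k^2=e^\top DD^\top\Gamma e$, we have $\sigma_1\le\delta^2\min\{\sigma_0,k^2\}$ and $k^2-\|D^\top e\|^2=\delta^2k^2-\sigma_1$. By \eqref{eq:blocks}, $\|J_1e\|^2\le\sigma_0$ and $\|J_2D^\top e\|^2\le\sigma_1$. By \eqref{eq:FN},
\[
N^\top e=J_2D^\top e+B_2D^\top G(B_1^{-1}-I)e .
\]
Denoting the norm of the last summand by $\chi$, we conclude that
\begin{equation}\label{eq:E}
\mathcal E\le\delta^2k^2+2\delta\chi\min\{\sqrt{\sigma_0},k\}+\chi^2 .
\end{equation}

\textbf{Case 1.} $x=t$.

Here $s=\delta^2$. Since $\chi\le\kappa\delta\|J_1e\|\le\kappa\delta\sqrt{\sigma_0}$, equations \eqref{eq:Theta}, \eqref{eq:E} and \eqref{eq:t} give
\[
\Theta(1+t)=\mathcal E-\delta^2k^2-t\sigma_0\le\bigl(\delta^2\kappa(\kappa+2)-t\bigr)\sigma_0\le0 .
\]

\textbf{Case 2.} $x=\eta$.

Here $s\ge\varepsilon^2-\eta$. From $(1+\delta)(B_1^{-1}-I)e=(\varepsilon p-\delta)e+\varepsilon(T-pI)e$ and $\|D^\top e\|\le k$ we get $\chi\le|\varepsilon p-\delta|k+\delta\sqrt\nu$. As $2\delta\le\varepsilon$, \eqref{eq:E} yields
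\[
\mathcal E\le(\delta k+\chi)^2\le\varepsilon^2\Bigl(\max\{p,1-p\}\,k+\tfrac12\sqrt\nu\Bigr)^2\le(2\varepsilon^2-4\eta)k^2+\tfrac12\varepsilon^2\nu .
\]
Using \eqref{eq:budget} in \eqref{eq:Theta}, we obtain
\[
\Theta(1+\eta)\le\mathcal E+(2\eta-\varepsilon^2)k^2-(\varepsilon^2-\eta)(k^2+\nu)\le-\eta k^2-\bigl(\tfrac12\varepsilon^2-\eta\bigr)\nu\le0 .\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:three}
The Hessian bound \eqref{eq:est3} holds.
\end{Lemma}

\begin{proof}
Let $\widetilde A:=B_2^{1/2}A_2B_2^{1/2}$ and $S:=\widetilde A-D^\top GD-D^\top N-N^\top D$. In the coordinates $x=(B_1^{1/2}(c+Dv),B_2^{1/2}v)$,
\[
x^\top Ax=c^\top Gc-2c^\top Nv+v^\top Sv,\qquad x^\top B^{-1}x=c^\top\Gamma c+\|v\|^2 .
\]
The form $A-\lambda_dB^{-1}$ has at most $r$ negative eigenvalues. Its leading $r\times r$ block in these coordinates is $G-\lambda_d\Gamma\preceq-tI$. The Schur complement of this block is therefore positive semidefinite, which implies
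\begin{equation}\label{eq:schur}
S\succeq\lambda_dI-N^\top N/t .
\end{equation}

Write $Z=B_2^{1/2}YB_1^{-1/2}$. By homogeneity we may assume $\|Y\|=1$, and then $\|Z\|^2\le\kappa$. It suffices to prove that $\Hs(Z)\ge\lambda_d-1-t$. Set
\[
V:=B_2YB_1^{-1},\quad \Delta:=V-Y,\quad q:=\|G^{1/2}DY\|^2,\quad \bar q:=\|DY\|^2,\quad h:=\|NY\|,
\]
and $\sigma:=3\delta^2-2q-\bar q$. Then $q\le\bar q\le\delta^2$ and $\|FY\|\le\sqrt q+h$. Working in eigenbases of $B_1$ and $B_2$ shows that $\|\Delta\|\le\varepsilon$.

Since $A_{12}Z=-B_1^{-1/2}FYB_1^{-1/2}$ and $B_{12}Z=B_1^{1/2}DVB_1^{1/2}$, formula \eqref{eq:hessian} becomes
\begin{align*}
\Hs(Z)&=\tr(Y^\top\widetilde AY)+\tr(VGV^\top)-2\tr(YGV^\top)-2\tr\bigl(FY(DV+V^\top D^\top)\bigr)\\
&=\tr(Y^\top SY)-\tr(YGY^\top)+\tr(\Delta G\Delta^\top)-q-2\tr\bigl(FY(DY+D\Delta+\Delta^\top D^\top)\bigr).
\end{align*}
Using \eqref{eq:schur}, $0\preceq G\preceq I$ and $2\sqrt{q\bar q}\le q+\bar q$, we get
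\begin{align}
\Hs(Z)-(\lambda_d-1-t)&\ge t-\frac{h^2}{t}-q-2(\sqrt q+h)(\sqrt{\bar q}+2\delta\varepsilon)\nonumber\\
&\ge t-\delta^2(3+4\varepsilon)+\sigma-\frac{h^2}{t}-2\delta(1+2\varepsilon)h .\label{eq:almost}
\end{align}

We now control $h$ by $\sigma$. Note that $\|GDY\|^2\le q$ and $\|D^\top GDY\|\ge\langle Y,D^\top GDY\rangle=q$. Hence \eqref{eq:blocks} gives
\[
\|J_2Y\|^2\le\frac{\delta^2-\bar q}{1-\delta^2},\qquad
\|J_1GDY\|^2\le\frac{\delta^2q-q^2}{1-\delta^2}\le\delta^2\,\frac{\delta^2-q}{1-\delta^2}.
\]
By \eqref{eq:FN} and the Cauchy--Schwarz inequality,
\[
h^2\le\frac{\delta^2\bigl(\sqrt{\delta^2-\bar q}+\sqrt{\delta^2-q}\bigr)^2}{(1-\delta)^3(1+\delta)}
\le\frac{3\delta^2}{(1-\delta)^3(1+\delta)}\cdot\frac\sigma2\le\frac{t\sigma}{2},
\]
where the last step uses \eqref{eq:t}, $(1-\delta)^3\ge1-3\delta>0$ and $(1+\delta)(3-\delta)\ge3$.

Thus $\sigma\ge2h^2/t$. Also, $t-\delta^2(3+4\varepsilon)=4\delta^2\varepsilon^2/(1-\varepsilon)$ by \eqref{eq:t}. The right-hand side of \eqref{eq:almost} is therefore at least
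\[
\frac{4\delta^2\varepsilon^2}{1-\varepsilon}+\frac{h^2}{t}-2\delta(1+2\varepsilon)h
\ge\frac{\delta^2}{1-\varepsilon}\Bigl(4\varepsilon^2-(3+\varepsilon)\delta^2(1+2\varepsilon)^2\Bigr).
\]
This is nonnegative, because $3+\varepsilon\le4$ and $\delta(1+2\varepsilon)\le\delta(2+\varepsilon)=\varepsilon$.
\end{proof}

\section{Sharpness and hardness results}\label{sec:sharp}

In this section $\kappa>1$ is arbitrary.

\subsection{Example 1: Spurious local minimizers}

\begin{Proposition}[Sharpness of the threshold]\label{prop:sharp}
Let $1\le d<n$, and let $\gamma\in(0,1)$ satisfy $\gamma\ge\kappa(2-\kappa)$. There is an instance with mismatch $\kappa$ and $\lambda_{d+1}/\lambda_d=\gamma$ for which \eqref{eq:reduced} has a non-optimal second-order stationary point with $\|R\|_\op^2=\lambda_{d+1}/\gamma$. This point is a strict local minimizer if $\gamma>\kappa(2-\kappa)$.
\end{Proposition}

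\begin{proof}
Take $P=\diag(I_r,0)$, $A=\diag(a_i)$ and $B=\diag(b_i)$, where
\[
(a_i,b_i)=\begin{cases}(\gamma/(2\kappa),1),&i<r,\\ (1,1),&i=r,\\ (\gamma/\kappa,\kappa),&i=r+1,\\ (2,1),&i>r+1.\end{cases}
\]
Then $\lambda_d=1$, $\lambda_{d+1}=\gamma$, $\|R\|_\op=1$, and \eqref{eq:first} holds. By \eqref{eq:hessian},
\[
\Hs(Z)=\sum_{i\le r<j}a_ib_i\Bigl(\frac{a_j}{a_i}+\frac{b_j}{b_i}-2\Bigr)Z_{j-r,i}^2 .
\]
The coefficient for $(i,j)=(r,r+1)$ is $(\gamma-\kappa(2-\kappa))/\kappa$. All the others are positive, since $a_j\ge2a_i$ for those pairs. Exchanging the coordinates $r$ and $r+1$ in $P$ lowers $f$ by $1-\gamma$.
\end{proof}

For $\kappa<2$, the choice $\gamma=\rho$ gives equality in Theorem~\ref{th:main}(i) and shows that the hypothesis of (ii) cannot be weakened. For $\kappa\ge2$, we may let $\gamma\to0$. When $r=1$, the loss at the local minimizer is then arbitrarily many times the optimal loss.

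\subsection{Example 2: Maximum cut}

Define
\[
\rho_{\rm h}:=\left(\frac{\sqrt{1-\delta^2+\delta^4}-\delta^2}{\sqrt{1-\delta^2+\delta^4}+\delta^2}\right)^{2}.
\]
As $\kappa\to1$, we have $\rho_{\rm h}=1-4\delta^2+O(\delta^4)=\rho+\varepsilon^3+O(\varepsilon^4)$. As $\kappa\to\infty$, we have $\rho_{\rm h}\to0$. Just above this eigenvalue ratio, a two-dimensional instance can have two global minimizers. We couple $d$ copies of such an instance, each of which carries one binary variable.

\begin{Th}\label{th:hard}
Fix $\kappa>1$ and $\gamma>\rho_{\rm h}$. There is a constant $c$ such that approximating the optimal value of \eqref{eq:bilevel} within additive error $n^{-c}$ is NP-hard, even for rational $X_U,X_L\in\R^{n\times n}$ with $n=2d$, mismatch at most $\kappa$, and $\lambda_{d+1}\le\gamma\lambda_d$.
\end{Th}

\begin{proof}
We reduce from computing the maximum cut of an unweighted graph on $\{1,\dots,d\}$, which is NP-hard \cite{GJS}. In this proof, $O(x)$ denotes a quantity of norm at most $x$ times a polynomial in $d$, where the polynomial depends only on $\kappa$ and $\gamma$.

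\textbf{Step 1.} The uncoupled instance.

Let
\[
\sigma_0=I_2,\qquad \sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \sigma_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
For $\alpha,\beta>0$, put $A_0:=I+\alpha\sigma_3-\beta\sigma_1$, $B_0:=I+\alpha\sigma_3+\beta\sigma_1$ and $\delta_0:=(\alpha^2+\beta^2)^{1/2}$. Both matrices have eigenvalues $1\pm\delta_0$, and $A_0B_0$ has eigenvalues $(\sqrt{1-\beta^2}\pm\alpha)^2$. The ratio of the smaller to the larger tends to $\rho_{\rm h}$ as $(\alpha,\delta_0)\to(\delta^2,\delta)$. We can thus fix rational $\alpha,\beta$ for which $\alpha<\delta_0^2<\delta^2$ and this ratio is less than $\gamma$. Let $\zeta:=\alpha/\delta_0^2\in(0,1)$ and $\xi:=\sqrt{1-\zeta^2}$.

For $X=\sum_lx_l\sigma_l$, direct expansion gives
\begin{equation}\label{eq:phi}
\begin{aligned}
\phi(X):=\tr(A_0XB_0X^\top)={}&(1-\delta_0^2)\|X\|^2+4(\alpha^2x_0^2+\beta^2x_2^2+\delta_0^2x_3^2)\\
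&+8\alpha x_0x_3+8\beta x_2(x_3+\alpha x_0).
\end{aligned}
\end{equation}
Write $P\in\mathrm{Gr}(d,2d)$ as $\sum_lP_l\otimes\sigma_l$, with $P_2$ antisymmetric and $P_0,P_1,P_3$ symmetric, and let $P^{ij}$ be its $2\times2$ blocks. The objective of the pair $(I\otimes A_0,I\otimes B_0)$ is $f_0(P)=\sum_{i,j}\phi(P^{ij})$. The last term of \eqref{eq:phi} cancels in this sum. Moreover, $\|P\|^2=2\tr P_0=d$, and pairing $P^2=P$ with $I\otimes\sigma_3$ gives $2\langle P_0,P_3\rangle=\tr P_3$. Therefore, with $f_*:=d(1-\beta^2-\alpha\zeta)$,
\begin{equation}\label{eq:sos}
\ell^2:=f_0(P)-f_*=\alpha^2\|2P_0-I\|^2+\beta^2\|2P_2\|^2+\delta_0^2\|2P_3+\zeta I\|^2 .
\end{equation}
For every symmetric orthogonal $Q\in\R^{d\times d}$, the matrix
\[
P_Q:=\tfrac12\bigl(I\otimes(I-\zeta\sigma_3)+\xi\,Q\otimes\sigma_1\bigr)
\]
lies in $\mathrm{Gr}(d,2d)$ and has $\ell=0$. Conversely, \eqref{eq:sos} gives $2P-I=2P_1\otimes\sigma_1-\zeta I\otimes\sigma_3+O(\ell)$ for every $P$. Squaring yields $4P_1^2=\xi^2I+O(\ell)$. Hence $P=P_Q+O(\ell)$ for $Q=\operatorname{sign}(P_1)$, with the convention $\operatorname{sign}(0)=1$.

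\textbf{Step 2.} The coupling.

Let $H:=\diag(1,\dots,d)$, and let $K$ be antisymmetric, with entries $\pm1$ on the edges of the graph and $0$ elsewhere. We write $[H,K]=HK-KH$. Put $\mu:=(1-\delta_0^2)\xi^2/4$. For small $s,\tau>0$, define
\[
C:=-\frac{2\mu s}{\beta\xi}[H,K],\qquad A:=\exp(-\tau H)\otimes A_0+\tau^2C\otimes I,\qquad B:=\exp(\tau H)\otimes B_0 .
\]
The matrix $C$ is symmetric and traceless, and
\[
f(P)=\sum_{i,j}\exp(\tau(j-i))\,\phi(P^{ij})+\tau^2\tr\bigl((C\otimes I)P(I\otimes B_0)P\bigr)+O(\tau^3).
\]
Only the last term of \eqref{eq:phi} contributes to the coefficient $\sum_{i,j}(j-i)\phi(P^{ij})$ of $\tau$, because the other terms are symmetric in $i$ and $j$. This coefficient is $O(\ell^2)$ by \eqref{eq:sos}.

To evaluate the coefficient of $\tau^2$ at $P_Q$, write $P_Q=\sum_\pm\frac12(I\pm Q)\otimes\Pi_\pm$. Here $\Pi_\pm=\frac12(I-\zeta\sigma_3\pm\xi\sigma_1)$ are projectors with $\tr(\Pi_\pm B_0)=1-\alpha\zeta\pm\beta\xi$. The coefficient is then
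\[
g(Q):=\mu\|[H,Q]\|^2+\beta\xi\tr(CQ)=\mu\bigl(\|[H,Q]-sK\|^2-s^2\|K\|^2\bigr).
\]
For a general $P$, with $Q$ as in Step 1, we obtain
\[
f(P)=f_*+\ell^2+\tau^2g(Q)+O(\tau\ell^2+\tau^2\ell+\tau^3).
\]
When $\tau$ is below a suitable inverse polynomial in $d$, the term $\ell^2$ absorbs the first two errors up to $O(\tau^4)$. Since every $P_Q$ is feasible,
\begin{equation}\label{eq:ming}
\min_Pf(P)=f_*+\tau^2\min_Qg(Q)+O(\tau^3).
\end{equation}

\textbf{Step 3.} The cut.

Let $U$ be the least number of edges left uncut by a bipartition of the vertices. We claim that
\begin{equation}\label{eq:cut}
\min_Q\|[H,Q]-sK\|^2=2s^2U+O(s^3).
\end{equation}
For the upper bound, let $Q_0$ be the diagonal sign matrix of an optimal bipartition. Define the symmetric matrix $Y$ by $Y_{ij}=K_{ij}/(i-j)$ on cut edges and $Y_{ij}=0$ elsewhere. It anticommutes with $Q_0$, so $(Q_0+sY)^2=I+s^2Y^2$ and $Q:=\operatorname{sign}(Q_0+sY)=Q_0+sY+O(s^2)$. Up to $O(s^2)$, the matrix $[H,Q]-sK$ has entries $\pm s$ on uncut edges and $0$ elsewhere.

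For the lower bound, let $Q$ be a minimizer. Comparison with $Q=I$ gives $[H,Q]=O(s)$. The off-diagonal entries of $Q$ are thus $O(s)$, and $Q_{ii}=\pm1+O(s^2)$. These signs define a bipartition. If $i\ne j$ are on the same side, then
\[
0=(Q^2)_{ij}=(Q_{ii}+Q_{jj})Q_{ij}+O(s^2),
\]
so $Q_{ij}=O(s^2)$. Each uncut edge therefore contributes $2s^2+O(s^3)$, which proves \eqref{eq:cut}.

\textbf{Step 4.} Choice of the parameters.

Since $\|K\|^2$ is twice the number of edges, \eqref{eq:ming} and \eqref{eq:cut} give
\[
\frac{f_*-\min_Pf(P)}{2\mu\tau^2s^2}=\operatorname{maxcut}+O(s)+O(\tau/s^2).
\]
Choose $s$, and then $\tau$, as inverse polynomials in $d$ so small that the error is below $1/8$. The eigenvalues of $A$, $B$ and $\Lambda$ differ by $O(\tau)$ from those of the uncoupled instance. After decreasing $\tau$, the spectra of $A$ and $B$ lie in a fixed compact subset of $(0,\infty)$, and both promises hold with a fixed margin.

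The data $X_L=A^{1/2}$ and $X_U=A^{1/2}B^{1/2}$ realize the pair $(A,B)$. Their singular values are bounded above and below by positive constants, so perturbing the data by a small $x$ changes $A$, $B$ and the optimal value by $O(x)$. Rational approximations of inverse-polynomial accuracy, which can be computed in polynomial time, therefore preserve the promises and change the displayed ratio by less than $1/8$. For $c$ large enough, an estimate of the optimal value within $n^{-c}$ determines the maximum cut by rounding.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Fitting the decoder and the encoder on different splits turns the linear autoencoder from an eigenvalue problem into an NP-hard one, however small the permitted mismatch. A relative eigengap above $(\kappa-1)^2$ restores a unique second-order stationary point, and no smaller gap guarantees this. As $\kappa\to1$, hardness begins at the same gap up to a factor $1-O(\kappa-1)$.

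We have not determined the complexity of the problem for eigenvalue ratios between $\rho$ and $\rho_{\rm h}$, where spurious minimizers exist but our reduction does not apply. We also leave open whether the factor $1/\rho$ in Theorem~\ref{th:main}(i) holds in Frobenius norm, and what survives for nonlinear encoders.

\begin{thebibliography}{99}

\bibitem{ACFLN} T.~Ayral, E.~Canc\`es, F.~M. Faulstich, L.~Lin, and A.~Negre, \emph{A quadratic Grassmann manifold optimization problem arising from quantum embedding methods}, arXiv:2603.17080, 2026.

\bibitem{Bai} Y.~Bai, M.~Chen, P.~Zhou, T.~Zhao, J.~D. Lee, S.~Kakade, H.~Wang, and C.~Xiong, \emph{How important is the train-validation split in meta-learning?}, in ICML, 2021.

\bibitem{BH} P.~Baldi and K.~Hornik, \emph{Neural networks and principal component analysis: Learning from examples without local minima}, Neural Networks, 2 (1989), pp.~53--58.

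\bibitem{DS} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001, pp.~317--366.

\bibitem{Dus} M.~Dus, \emph{Grassmannian geometry and global convergence of variable projection for neural networks}, arXiv:2601.22897, 2026.

\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, \emph{Some simplified NP-complete graph problems}, Theoret. Comput. Sci., 1 (1976), pp.~237--267.

\bibitem{GP} G.~H. Golub and V.~Pereyra, \emph{The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate}, SIAM J. Numer. Anal., 10 (1973), pp.~413--432.

\bibitem{Kato} T.~Kato, \emph{On the upper and lower bounds of eigenvalues}, J. Phys. Soc. Japan, 4 (1949), pp.~334--339.

\bibitem{KBGS} D.~Kunin, J.~M. Bloom, A.~Goeva, and C.~Seed, \emph{Loss landscapes of regularized linear autoencoders}, in ICML, 2019.

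\bibitem{LLY} Z.~Lai, L.-H. Lim, and K.~Ye, \emph{Grassmannian optimization is NP-hard}, SIAM J. Optim., 2025.

\bibitem{MO} A.~W. Marshall and I.~Olkin, \emph{Matrix versions of the Cauchy and Kantorovich inequalities}, Aequationes Math., 40 (1990), pp.~89--93.

\bibitem{SGH} N.~Saunshi, A.~Gupta, and W.~Hu, \emph{A representation learning perspective on the importance of train-validation splitting in meta-learning}, in ICML, 2021.

\bibitem{SV} N.~Schuch and F.~Verstraete, \emph{Computational complexity of interacting electrons and fundamental limitations of density functional theory}, Nature Physics, 5 (2009), pp.~732--735.

\bibitem{Shu} K.~Shu, \emph{The unbalanced Procrustes problem is NP-hard}, arXiv:2612.01913, 2026.

\bibitem{TKLL} T.~Tang, Y.~Khoo, Z.~Lai, and L.-H. Lim, \emph{Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time}, arXiv:2611.37748, 2026.

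\bibitem{XC} Q.~Xiao and T.~Chen, \emph{Unlocking global optimality in bilevel optimization: A pilot study}, arXiv:2408.16087, 2024.

\bibitem{ZVRT} E.~Zangrando, S.~Venturini, F.~Rinaldi, and F.~Tudisco, \emph{Constrained variable projection for structured problems}, arXiv:2606.23939, 2026.

\bibitem{ZSL} R.~Y. Zhang, S.~Sojoudi, and J.~Lavaei, \emph{Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery}, J. Mach. Learn. Res., 20 (2019).

\end{thebibliography}

\end{document}
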